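# How Far Can Spatial Correlation Raise the Delayed-CSIT Capacity of $K$-User Erasure Interference Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vahid and Calderbank showed that, for two users, spatial correlation can make delayed channel state information as valuable as instantaneous information. We determine how far this gain extends to $K$ users. We consider memoryless binary erasure interference channels in which the links entering each receiver are independent Bernoulli$(p)$ variables, and all other correlations are arbitrary. For fixed $0<p<1$, the largest sum capacity that correlation can produce is $\Theta(K/\ln K)$, whereas instantaneous knowledge allows linear growth. Our bounds on the leading constant differ by $O((1-p)^2)$ as $p\to1$. When $p$ is optimized as well, the largest sum capacity is $(1+o(1))K\ln\ln K/\ln K$, provided that different transmitters have independent links and the cross links of each transmitter are exchangeable. Without this proviso it is asymptotically at most twice as large. Fully independent links never give more than $K/\ln K$. The converse holds for arbitrary codes, and rests on an entropy inequality that compares a set of transmitters with a random subset of it.

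## I. Introduction

Outdated channel state information at the transmitters (CSIT) can be very useful. Maddah-Ali and Tse [1] showed that, under i.i.d. fading, it gives a $K$-antenna, $K$-user broadcast channel exactly $K/\mathcal H_K$ degrees of freedom (DoF), where $\mathcal H_K=1+\frac12+\dots+\frac1K$. Interference channels are harder, because no transmitter can rebuild what a receiver has heard. Gains for them were found in [2], and DoF of order $\sqrt K$ were later achieved in [3]. The order $K/\ln K$ was reached in [4] with the help of global output feedback. For two users and independent Bernoulli links, the capacity region was found in [5].

Vahid and Calderbank [6] added spatial correlation to the model of [5], and later allowed correlation at the receivers too [7]. They found that correlation can close the entire gap between delayed and instantaneous CSIT. If each link is on with probability $1/2$, and the two links leaving each transmitter are complementary, both users attain the interference-free rate $1/2$.

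We ask how much of this survives with $K$ users. As in [6], we keep the links entering each receiver independent, and we allow the remaining correlations to be chosen freely. Existing converses say little about this problem. The two-user bounds, applied to pairs, are linear in $K$. The bound of [1] needs exchangeable receivers, and it fails for our channels. Indeed, we show that a bound which remains valid for cooperating transmitters cannot be sublinear for all of these channels.

Nevertheless, for fixed link probability, every correlation leaves the sum capacity at $O(K/\ln K)$, and a simple correlation attains this order. Optimizing the link probability too gives $(1+o(1))K\ln\ln K/\ln K$ within the symmetric class defined in Section II. Correlation can therefore beat independent links by an unbounded factor, but it cannot keep the rate per user away from zero.

The converse follows the entropy at a receiver as the set of active transmitters grows. We show that each increase of this set by a fixed factor costs, on average, one user's rate. A binary receiver has only one bit per channel use to spend on about $\ln K$ such increases. The closest precursor is Lemma 5 of Lashgari, Avestimehr and Suh [8], for two transmitters, linear codes and i.i.d. continuous fading. It charges the rank advantage of one receiver to what the other receiver learns about individual transmitters. We combine that idea with the slot-by-slot comparison of [5], [6]. The new steps are to compare a set of transmitters with a random subset, which handles nonlinear codes, and to sum over all set sizes.

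In our transmission strategy, each transmitter repeats one bit until its intended receiver has heard it an odd number of times and all other receivers an even number of times. Each receiver then adds up its observations. Cancellation by adding observations is the idea of ergodic interference alignment [9]. Here a local stopping rule replaces the matching of channel states.

## II. Problem Formulation

Let $K\ge2$, $[K]=\{1,\dots,K\}$, $0<p<1$ and $q=1-p$. The gain from $\mathsf{Tx}_i$ to $\mathsf{Rx}_j$ at time $t$ is $G_{ij}[t]\in\mathbb F_2$. The inputs are binary, and

$$Y_j[t]=\bigoplus_{i=1}^K G_{ij}[t]X_i[t],\qquad j\in[K].$$

The matrices $G[t]=(G_{ij}[t])$ are i.i.d. over time with a law $\mu$ known to all nodes. We write $\mathcal B(p)$ for the Bernoulli distribution, and we use two classes of laws.

- A law is **$p$-admissible** if, for each $j$, the gains $G_{1j},\dots,G_{Kj}$ are i.i.d. $\mathcal B(p)$.
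- A $p$-admissible law is **symmetric** if the vectors $(G_{i1},\dots,G_{iK})$, $i\in[K]$, are independent, and the law of the $i$-th vector is invariant under permutations of its coordinates $j\ne i$.

For $K=2$ the invariance condition is empty, so the laws studied in [6] are symmetric.

Two symmetric examples will be used. Under $\mu_{\rm ind}$, all $K^2$ links are independent. Under $\mu_\rho$,

$$G_{ii}=D_i,\qquad G_{ij}=B_i\quad(j\ne i),$$

where the pairs $(D_i,B_i)$ are i.i.d., with $\mathcal B(p)$ marginals and correlation coefficient $\rho$. We consider only values of $\rho$ for which such a pair exists, and set

$$\delta=\Pr(D_i\ne B_i)=2pq(1-\rho).$$

Each of the outcomes $(1,0)$ and $(0,1)$ has probability $\delta/2$. For $K=2$, $\mu_\rho$ is the channel of [6].

The message $W_i$ of $\mathsf{Tx}_i$ is uniform on $2^{nR_i}$ values. The messages and the channel states are mutually independent. The encoders have global delayed CSIT:

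$$X_i[t]=f_{i,t}(W_i,G^{t-1}).$$

Receiver $\mathsf{Rx}_j$ estimates $W_j$ from $(Y_j^n,G^n)$. A rate tuple is achievable if all error probabilities can be made to vanish as $n\to\infty$. The sum capacity $C(\mu)$ is the supremum of $\sum_iR_i$ over achievable tuples. Entropies and rates are in bits.

## III. Statement of the Main Results

Define

$$\theta=\min\Big\{\frac12,\frac qp\Big\},\qquad \kappa(p)=\ln\frac1{\theta(1-\theta)}.$$

**Theorem 1.** *For every $p$-admissible law $\mu$ and every integer $L$ with $1\le L<\theta K$,*

$$C(\mu)\le K\,\frac{\kappa(p)+1/L}{\ln(\theta K/L)}.\tag{1}$$

*For every $\rho<1$ and $0<\epsilon<1/2$,*

$$C(\mu_\rho)\ge\frac{K(1-2\epsilon)}{N_1+N_2},\qquad N_1=2\Big\lceil\frac{2\ln(1/\epsilon)}{p\delta}\Big\rceil,\quad N_2=\Big\lceil\frac{\ln(K/\epsilon)}{\ln(1/q)}\Big\rceil,\tag{2}$$

*and each transmitter needs delayed knowledge only of its outgoing links to attain this rate. Consequently, for fixed $p$ and $K\to\infty$,*

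$$\Big(\ln\frac1q-o(1)\Big)\frac K{\ln K}\ \le\ \sup_{\mu\ p\text{-admissible}}C(\mu)\ \le\ \big(\kappa(p)+o(1)\big)\frac K{\ln K}.\tag{3}$$

For $p\le2/3$ we have $\kappa(p)=\ln4$. For $p\ge2/3$,

$$\kappa(p)=\ln\frac1q+\ln\Big(1+\frac{q^2}{p-q}\Big).$$

The two constants in (3) do not coincide, but they approach each other quickly.

| $p$ | 0.5 | 0.75 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\ln(1/q)$ | 0.693 | 1.386 | 1.609 | 2.303 | 4.6052 |
| $\kappa(p)$ | 1.386 | 1.504 | 1.674 | 2.315 | 4.6053 |

When $p$ is also optimized, we obtain the exact leading term for symmetric laws.

**Theorem 2.** *As $K\to\infty$,*

$$\sup_{0<p<1}\ \sup_{\mu\text{ symmetric}}C(\mu)=(1+o(1))\,\frac{K\ln\ln K}{\ln K}.$$

*The supremum over all $p$ and all $p$-admissible laws is at most $(2+o(1))K\ln\ln K/\ln K$. For independent links, $C(\mu_{\rm ind})\le K/\mathcal H_K$ for every $p$ and $K$.*

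Two benchmarks help to interpret these results. Without CSIT, the receivers of an admissible channel are statistically equivalent. Any one of them can then decode every message, so the sum capacity is at most $1$. With instantaneous CSIT and the law $\mu_\rho$, transmitter $\mathsf{Tx}_i$ can send only when $(D_i,B_i)=(1,0)$, which gives sum rate $K\delta/2$. For $p=1/2$ and $\rho=-1$, this is the interference-free value $K/2$.

By [6], delayed CSIT attains this last value when $K=2$. Theorem 1 shows that for large $K$ it falls short by a factor of order $\ln K$, whichever admissible law is chosen. The same method shows that the loss begins with the third user.

**Proposition 1.** *If $p=1/2$ and $K\ge3$, every admissible law satisfies $C(\mu)\le7K/15$.*

The converse uses two features of the model: the transmitters are separate, and the links entering a receiver are independent. Neither can be dropped.

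**Proposition 2.** *Let $\rho<1$, and assume global delayed CSIT.*

*(a) If all transmitters know all messages, the sum capacity under $\mu_\rho$ is at least $K\delta(1-q^K)/(2-q^K)$.*

*(b) Let $0<\gamma<1$. With probability $1-\gamma$, draw $G$ from $\mu_\rho$. Otherwise, set all links equal to a single $\mathcal B(p)$ variable. Then two links entering a receiver have correlation coefficient $\gamma$, and the sum capacity with separate transmitters is at least $K(1-\gamma)\delta\gamma p/(1+\gamma p)$.*

## IV. Converse Proof of Theorem 1

Fix a $p$-admissible law and a sequence of codes achieving $(R_1,\dots,R_K)$. For $S\subseteq[K]$, let

$$Y_{j,S}[t]=\bigoplus_{i\in S}G_{ij}[t]X_i[t],\qquad h_j(S)=\frac1nH(Y_{j,S}^n\mid G^n).$$

Given $G^n$, the sequence $Y_{j,S}^n$ is a function of $W_S=(W_i)_{i\in S}$. Since the messages are independent, for $A\subseteq S$ we have

$$I(W_A;Y_{j,S}^n\mid G^n)=n\big(h_j(S)-h_j(S\setminus A)\big).\tag{4}$$

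Thus $h_j$ is nondecreasing, with $h_j(\emptyset)=0$ and $h_j\le1$. For $j\in S$, Fano's inequality gives

$$h_j(S)-h_j(S\setminus\{j\})=\frac1nI(W_j;Y_j^n\mid W_{[K]\setminus S},G^n)\ge R_j-\epsilon_n,\tag{5}$$

where $\epsilon_n\to0$.

We first need a fact about random parities. Its proof uses the expansion of binary entropy in even moments, a standard tool in coding theory (see, e.g., [10]).

**Lemma 1.** *Let $X$ be any random vector in $\mathbb F_2^s$. Let $\phi(r)=H(\langle g,X\rangle\mid g)$, where $g$ is independent of $X$ and has i.i.d. $\mathcal B(r)$ entries. If $r\le\min\{p,q\}$, then $\phi(r)\le\phi(p)$.*

*Proof.* Put $\chi(g)=\mathbb E[(-1)^{\langle g,X\rangle}\mid g]$. The Taylor series of binary entropy at $1/2$, which converges on all of $[0,1]$, gives

$$\phi(r)=1-\frac1{\ln2}\sum_{k\ge1}\frac{\mathbb E[\chi(g)^{2k}]}{2k(2k-1)}.$$

Let $Z_k$ be the sum in $\mathbb F_2^s$ of $2k$ independent copies of $X$, and let $|Z_k|$ be its Hamming weight. With the convention $0^0=1$,

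$$\mathbb E[\chi(g)^{2k}]=\mathbb E\big[(-1)^{\langle g,Z_k\rangle}\big]=\mathbb E\big[(1-2r)^{|Z_k|}\big].$$

The hypothesis says that $1-2r\ge|1-2p|$. Hence every moment is at least as large for $r$ as for $p$. ∎

The next lemma is the extremal inequality behind (1).

**Lemma 2.** *Fix $S\subseteq[K]$ and a receiver $\ell$. Let $A$ contain each element of $S$ independently with probability $\theta$. Then*

$$\mathbb E\Big[\max_{j\in[K]}h_j(A)\Big]+\mathbb E\big[h_\ell(S\setminus A)\big]\le2h_\ell(S).\tag{6}$$

*Proof.* Let $U_t=(Y_{\ell,S}^{t-1},G^{t-1})$. Let $g$ have i.i.d. $\mathcal B(p)$ entries and be independent of everything else. For a fixed $A\subseteq S$, define

$$e_t(A)=H\Big(\bigoplus_{i\in A}g_iX_i[t]\ \Big|\ U_t,g\Big).$$

Because the CSIT is delayed, $(X_1[t],\dots,X_K[t],U_t)$ is independent of $(G[t],\dots,G[n])$. By admissibility, the links entering any receiver have the law of $g$. Therefore

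$$H(Y_{j,A}[t]\mid Y_{\ell,S}^{t-1},G^n)=e_t(A)\quad\text{for every }j.\tag{7}$$

In particular, $\sum_te_t(S)=nh_\ell(S)$. For every $j$ and every fixed $A\subseteq S$,

$$\begin{aligned}
nh_j(A)&=I(Y_{j,A}^n;Y_{\ell,S}^n\mid G^n)+H(Y_{j,A}^n\mid Y_{\ell,S}^n,G^n)\\
&\overset{(a)}\le I(W_A;Y_{\ell,S}^n\mid G^n)+\sum_{t=1}^nH(Y_{j,A}[t]\mid Y_{\ell,S}^{t-1},G^n)\\
&\overset{(b)}=n\big(h_\ell(S)-h_\ell(S\setminus A)\big)+\sum_{t=1}^ne_t(A).
\end{aligned}\tag{8}$$

Step $(a)$ uses data processing, the chain rule and the removal of conditioning. Step $(b)$ uses (4) and (7). The last line does not depend on $j$, so we may maximize over $j$ on the left.

Now average over $A$. The products $g_i\mathbf 1\{i\in A\}$, $i\in S$, are i.i.d. $\mathcal B(\theta p)$, and $\theta p\le\min\{p,q\}$. Apply Lemma 1 to the law of $(X_i[t])_{i\in S}$ given each value of $U_t$. This gives $\mathbb E[e_t(A)]\le e_t(S)$. Summing over $t$ and substituting in (8) proves (6). ∎

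We will sum (6) over all sizes of $S$ by means of two identities. Below, $\mathrm{Bin}(s,\eta)$ denotes a binomial random variable.

**Lemma 3.** *For every integer $k\ge1$ and $0<\eta\le1$,*

$$\sum_{s\ge k}\frac{\Pr(\mathrm{Bin}(s,\eta)=k)}s=\frac1k,\qquad \sum_{s\ge k}\frac{\Pr(\mathrm{Bin}(s,\eta)\le k-1)}s=\ln\frac1\eta.$$

*Proof.* The quantity $\frac ks\Pr(\mathrm{Bin}(s,\eta)=k)$ is the probability that the $k$-th success in a sequence of $\mathcal B(\eta)$ trials occurs at trial $s$. These probabilities sum to one, which proves the first identity.

For $s\ge k$, the $k$-th smallest of $s$ independent uniform variables on $[0,1]$ has density $\frac kx\Pr(\mathrm{Bin}(s,x)=k)$. Hence

$$\Pr(\mathrm{Bin}(s,\eta)\le k-1)=\int_\eta^1\frac kx\Pr(\mathrm{Bin}(s,x)=k)\,dx.$$

Divide by $s$ and sum over $s\ge k$. By the first identity, the result is $\int_\eta^1dx/x$. ∎

We can now prove (1). Let $m(S)=\min_jh_j(S)$, and let $m_k$ be the average of $m(S)$ over all sets of size $k$. Since $m$ is nondecreasing,

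$$m_0=0,\qquad d_k:=m_k-m_{k-1}\ge0,\qquad\sum_{k=1}^Kd_k\le1.$$

Put $\bar R=\frac1K\sum_iR_i-\epsilon_n$. We may assume $\bar R\ge0$. For nonempty $A$, (5) gives

$$\max_jh_j(A)\ge\frac1{|A|}\sum_{j\in A}\big(R_j-\epsilon_n+m(A\setminus\{j\})\big).$$

The average of the right side over all sets of size $a\ge1$ is $\bar R+m_{a-1}$.

Choose $S$ uniformly among the sets of size $s$, and apply Lemma 2 with a receiver $\ell$ for which $h_\ell(S)=m(S)$. The size $a=|A|$ is $\mathrm{Bin}(s,\theta)$. Given $a$, each of $A$ and $S\setminus A$ is uniform among the sets of its size. Using $h_\ell(S\setminus A)\ge m(S\setminus A)$, we obtain

$$\bar R\Pr(a\ge1)+\mathbb E[m_{\max\{a-1,0\}}]+\mathbb E[m_{s-a}]\le2m_s.$$

In terms of the increments $d_k$, this reads

$$\bar R\big(1-(1-\theta)^s\big)\le\sum_{k=1}^sd_k\,\pi_{s,k},\tag{9}$$

where

$$\pi_{s,k}=\Pr(\mathrm{Bin}(s,\theta)\le k)+\Pr(\mathrm{Bin}(s,1-\theta)\le k-1).$$

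Divide (9) by $s$ and sum over $L\le s\le K$. Let $k'=\max\{k,L\}$. Since $\pi_{s,k}$ is nondecreasing in $k$, Lemma 3 bounds the coefficient of $d_k$ by

$$\sum_{s\ge k'}\frac{\pi_{s,k'}}s=\ln\frac1\theta+\frac1{k'}+\ln\frac1{1-\theta}\le\kappa(p)+\frac1L.$$

The coefficient of $\bar R$ is at least

$$\sum_{s=L}^K\frac1s-\sum_{s\ge1}\frac{(1-\theta)^s}s\ge\ln\frac KL-\ln\frac1\theta=\ln\frac{\theta K}L.$$

As $\sum_kd_k\le1$, we conclude that $\bar R\ln(\theta K/L)\le\kappa(p)+1/L$. Letting $n\to\infty$ proves (1). The choice $L=\lceil\ln K\rceil$ gives the upper bound in (3).

## V. Achievability Proof of Theorem 1

Consider the law $\mu_\rho$, and divide time into frames of $N_1+N_2$ slots. In each frame, $\mathsf{Tx}_i$ holds one bit $x_i$ and sends $X_i[t]=\sigma_i[t]x_i$. The switch $\sigma_i[t]\in\{0,1\}$ depends only on past values of $(D_i,B_i)$. The transmitter maintains the pair of parities

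$$(u_i,v_i)=\bigoplus_\tau\sigma_i[\tau]\,\big(D_i[\tau],B_i[\tau]\big),$$

where $\tau$ runs over the elapsed slots of the frame. The pair starts at $(0,0)$.

**Phase 1** ($N_1$ slots): Transmitter $\mathsf{Tx}_i$ sets $\sigma_i=1$ until $(u_i,v_i)=(1,0)$, and is silent afterwards.

From $(0,0)$ or $(1,1)$, one transmission reaches $(1,0)$ with probability $\delta/2$. From $(0,1)$, a transmission with $B_i=1$ leads to $(0,0)$ or $(1,0)$, and this has probability $p$. So from any state, the target is reached within two slots with probability at least $p\delta/2$. The probability that $\mathsf{Tx}_i$ misses the target in this phase is therefore at most

$$(1-p\delta/2)^{N_1/2}\le\epsilon.$$

**Phase 2** ($N_2$ slots): Transmitter $\mathsf{Tx}_i$ sets $\sigma_i=1$ exactly when $v_i=1$.

A transmitter that reached the target in Phase 1 stays silent. A transmitter with $v_i=1$ changes it to $0$ in the first slot with $B_i=1$, and then stops. The probability that some $v_i$ is still $1$ at the end of the frame is at most

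$$Kq^{N_2}\le\epsilon.$$

**Decoding:** Receiver $\mathsf{Rx}_j$ adds its observations over the frame. In terms of the final parities,

$$\bigoplus_tY_j[t]=u_jx_j\oplus\bigoplus_{i\ne j}v_ix_i.$$

With probability at least $1-2\epsilon$, we have $u_j=1$ and $v_i=0$ for all $i$, so the sum equals $x_j$. This event depends only on the channel states of the frame. The receiver declares an erasure when it fails.

Successive frames thus give each user a memoryless binary erasure channel of capacity at least $1-2\epsilon$. An outer erasure code for each user proves (2).

For fixed $p$ and $\rho<1$, take $\epsilon=1/\ln K$. Then $N_1=O(\ln\ln K)$ and $N_2=(1+o(1))\ln K/\ln(1/q)$, which gives the lower bound in (3).

## VI. Proof of Theorem 2

The bound (1) is weak when $q$ is very small. The next lemma covers that range. Part (a) is the converse argument of Maddah-Ali and Tse [1], written for the present model.

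**Lemma 4.**

*(a) $C(\mu_{\rm ind})\le K/\mathcal H_K$.*

*(b) Every symmetric law satisfies $C(\mu)\le K(2q+1/\mathcal H_{K-1})$.*

*(c) Every $p$-admissible law satisfies $C(\mu)\le K(1/k+kq)$ for each integer $1\le k\le K$.*

*Proof.* Consider outputs $\tilde Y_j[t]=\bigoplus_{i\le k}\tilde G_{ij}[t]X_i[t]$ for $j\le k$. Suppose that $\tilde G[t]$ is a function of $G[t]$, and that the $k$ vectors $(\tilde G_{1j},\dots,\tilde G_{kj})$ are exchangeable. We claim that

$$\sum_{j=1}^kI(W_j;\tilde Y_j^n\mid G^n)\le\frac{nk}{\mathcal H_k}.\tag{10}$$

Let $F(a,b)=H(\tilde Y_1^n,\dots,\tilde Y_a^n\mid W_1,\dots,W_b,G^n)$. By independence of the messages,

$$I(W_j;\tilde Y_j^n\mid G^n)\le F(j,j-1)-F(j,j).\tag{11}$$

For $j<k$, let $V_t$ consist of $\tilde Y_1^{t-1},\dots,\tilde Y_{j+1}^{t-1}$, the messages $W_1,\dots,W_j$, and $G^{t-1}$. The state $G[t]$ is independent of $V_t$ and the current inputs jointly. By exchangeability, $H((\tilde Y_i[t])_{i\in J}\mid V_t,G[t])$ depends only on $|J|$. By submodularity it is concave in $|J|$, and it vanishes for $J=\emptyset$. Its value at $|J|=j+1$ is thus at most $(j+1)/j$ times its value at $|J|=j$.

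Drop $\tilde Y_{j+1}^{t-1}$ from the conditioning in the latter value, and sum over $t$. This gives

$$\frac{F(j+1,j)}{j+1}\le\frac{F(j,j)}j.$$

Dividing (11) by $j$ and summing, we get $\sum_j\frac1jI(W_j;\tilde Y_j^n\mid G^n)\le F(1,0)\le n$. Averaging over all orderings of the $k$ users proves (10).

(a) Apply (10) with $k=K$ and $\tilde G=G$, and use Fano's inequality.

(b) Let $S=[K-1]$. For $i,j\in S$, put $\tilde G_{ij}=G_{ij}$ if $i\ne j$, and $\tilde G_{ii}=G_{iK}$. For each $i$, the vector $(\tilde G_{ij})_{j\in S}$ is a rearrangement of the cross links of $\mathsf{Tx}_i$, so its entries are exchangeable. These vectors are independent across $i$. Hence (10) applies with $k=K-1$.

We have $Y_{j,S}[t]=\tilde Y_j[t]$ unless $G_{jj}[t]\ne G_{jK}[t]$, an event of probability at most $2q$. So $H(Y_{j,S}^n\mid\tilde Y_j^n,G^n)\le2qn$. By (4) and (5),

$$n(R_j-\epsilon_n)\le I(W_j;Y_{j,S}^n\mid G^n)\le I(W_j;\tilde Y_j^n\mid G^n)+2qn.$$

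Thus $\sum_{j\in S}R_j\le(K-1)(2q+1/\mathcal H_{K-1})$. Average over the choice of the omitted user.

(c) Let $|S|=k$ and $T[t]=\bigoplus_{i\in S}X_i[t]$. We have $Y_{j,S}[t]=T[t]$ unless some link from $S$ to $\mathsf{Rx}_j$ is off, an event of probability at most $kq$. As in (b), for $j\in S$,

$$n(R_j-\epsilon_n)\le I(W_j;T^n\mid G^n)+nkq.$$

Independence of the messages gives $\sum_{j\in S}I(W_j;T^n\mid G^n)\le H(T^n\mid G^n)\le n$. Hence $\sum_{j\in S}R_j\le1+k^2q$. Average over $S$. ∎

The last claim of Theorem 2 is Lemma 4(a). For the other claims, put $\lambda=\ln K$ and let $K$ be large.

**Converse:** Let $c=1$ for symmetric laws and $c=2$ for general admissible laws.

Suppose that $q\le\lambda^{-c}$. If $c=1$, use Lemma 4(b). If $c=2$, use Lemma 4(c) with $k=\lceil\lambda\rceil$. In both cases $C(\mu)=O(K/\lambda)$, with an absolute constant.

Suppose instead that $q>\lambda^{-c}$. Then $\theta\ge\lambda^{-c}$, and $\kappa(p)\le\ln(2/\theta)\le c\ln\lambda+\ln2$. By (1) with $L=1$,

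$$C(\mu)\le K\,\frac{c\ln\lambda+\ln2+1}{\lambda-c\ln\lambda}=(c+o(1))\frac{K\ln\lambda}\lambda.$$

Both estimates are uniform in $p$ and $\mu$.

**Achievability:** Use the symmetric law $\mu_\rho$ with

$$\rho=0,\qquad q=\frac{(\ln\lambda)^3}\lambda,\qquad\epsilon=\frac1\lambda.$$

Then $\delta=2pq$, so $N_1=O(\lambda/(\ln\lambda)^2)$. Also $\ln(1/q)=(1-o(1))\ln\lambda$, so $N_2=(1+o(1))\lambda/\ln\lambda$. By (2), the sum capacity is at least $(1-o(1))K\ln\lambda/\lambda$. This completes the proof.

## VII. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Use the notation of Lemma 2 with $S=\{1,2\}$ and $\ell=3$. Put $r_i=R_i-\epsilon_n$, $z=h_3(\{1,2\})$ and $z_i=h_3(\{i\})$. Let $\alpha_1$, $\alpha_2$ and $\alpha_\oplus$ be the time averages of $H(X_1[t]\mid U_t)$, $H(X_2[t]\mid U_t)$ and $H(X_1[t]\oplus X_2[t]\mid U_t)$.

Since $(g_1,g_2)$ is uniform, (7) gives

$$4z=\alpha_1+\alpha_2+\alpha_\oplus.$$

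Conditioning on $W_2$ gives

$$\alpha_\oplus\ge\frac1n\sum_tH(X_1[t]\mid Y_{3,\{1\}}^{t-1},G^{t-1})=2z_1.$$

Likewise $\alpha_\oplus\ge2z_2$. Hence $\alpha_1+\alpha_2\le4z-z_1-z_2$.

By (5), $r_i\le h_i(\{i\})$. Applying (8) with $A=\{i\}$ and $j=i$, for $i=1,2$, and adding, we get

$$r_1+r_2\le2z-z_1-z_2+\tfrac12(\alpha_1+\alpha_2)\le4z-\tfrac32(z_1+z_2).$$

Next, (8) with $A=S=\{i\}$, $j=i$ and $\ell=3$ gives $r_i\le2z_i$. (This is the inequality of [6, Lemma 1] with $\beta=2$.) Therefore $z\ge\frac7{16}(r_1+r_2)$.

Finally, (5) gives $z+r_3\le h_3(\{1,2,3\})\le7/8$, because the three links are all off with probability $1/8$. Letting $n\to\infty$,

$$R_3+\tfrac7{16}(R_1+R_2)\le\tfrac78.$$

The same holds for every ordered triple of distinct users. Averaging shows that the mean rate is at most $7/15$. ∎

*Proof of Proposition 2.* In both parts, the cross links of $\mathsf{Tx}_i$ share one value $B_i[t]$. Writing $D_i[t]$ for its direct link, we have

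$$Y_j[t]=Z[t]\oplus\big(D_j[t]\oplus B_j[t]\big)X_j[t],\qquad Z[t]=\bigoplus_iB_i[t]X_i[t].$$

In a first phase of $n$ slots, each transmitter sends a codeword of an erasure code. A second phase delivers $Z^n$ to every receiver. Receiver $\mathsf{Rx}_j$ then recovers $X_j[t]$ whenever $D_j[t]\ne B_j[t]$.

(a) After the first phase, the cooperating transmitters know $Z^n$. They send it as a common message with a random code. Uniform inputs give mutual information $1-q^K$ at every receiver, so $n/(1-q^K)+o(n)$ slots suffice. Each user obtains $\delta n-o(n)$ bits, which gives the stated rate.

(b) Two links entering a receiver have covariance $(1-\gamma)p^2+\gamma p-p^2=\gamma pq$, so their correlation coefficient is $\gamma$. For each $t\le n$ in turn, every $\mathsf{Tx}_i$ repeats its own term $B_i[t]X_i[t]$ until a slot occurs in which all links are on. In that slot, every receiver observes $Z[t]$.

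Such slots have probability at least $\gamma p$. Hence $n/(\gamma p)+o(n)$ slots suffice with probability tending to one. Each user obtains $(1-\gamma)\delta n-o(n)$ bits, which gives the stated rate. ∎

## VIII. Conclusion and Future Directions

When the links entering each receiver are i.i.d., no spatial correlation lets delayed CSIT sustain a positive rate per user in a growing erasure interference channel. The best sum capacity has order $K/\ln K$ for fixed $p$. Over all $p$ and all symmetric laws, it is $(1+o(1))K\ln\ln K/\ln K$, and repetition with a local stopping rule attains this value.

Two questions remain open. The first is the exact constant in (3) for fixed $p$, where our bounds are far apart if $p$ is small. The second is whether admissible laws outside the symmetric class can use any of the factor of two that Theorem 2 leaves to them.

## References

[1] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012. arXiv:1010.1499.

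[2] H. Maleki, S. A. Jafar, and S. Shamai, "Retrospective interference alignment," arXiv:1009.3593, 2010.

[3] D. Castanheira, A. Silva, and A. Gameiro, "Retrospective interference alignment: Degrees of freedom scaling with distributed transmitters," *IEEE Trans. Inf. Theory*, 2017.

[4] R. Tandon, S. Mohajer, H. V. Poor, and S. Shamai, "On X-channels with feedback and delayed CSI," arXiv:1201.6313, 2012.

[5] A. Vahid, M. A. Maddah-Ali, and A. S. Avestimehr, "Capacity results for binary fading interference channels with delayed CSIT," *IEEE Trans. Inf. Theory*, 2014. arXiv:1301.5309.

[6] A. Vahid and R. Calderbank, "When does spatial correlation add value to delayed channel state information?" in *Proc. IEEE ISIT*, 2016. arXiv:1606.07036.

[7] A. Vahid and R. Calderbank, "Throughput region of spatially correlated interference packet networks," *IEEE Trans. Inf. Theory*, 2019. arXiv:1710.04588.

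[8] S. Lashgari, A. S. Avestimehr, and C. Suh, "Linear degrees of freedom of the X-channel with delayed CSIT," *IEEE Trans. Inf. Theory*, 2014. arXiv:1309.0799.

[9] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, 2012.

[10] A. Montanari, "Tight bounds for LDPC and LDGM codes under MAP decoding," *IEEE Trans. Inf. Theory*, 2005.
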